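Claude

*Autonomous unpublished manuscript*

# Exact Conditions for the Existence of Smoothing Newton Directions in Second-Order-Cone Complementarity Problems

**ABSTRACT**

Fukushima, Luo and Tseng proved that the smoothing Newton direction for a second-order-cone complementarity problem exists and is unique under rank and monotonicity assumptions. Later work gave weaker sufficient conditions. We replace monotonicity by explicit conditions that are necessary and sufficient for the Newton matrix, formed with a given Jacobian of the underlying mapping, to be invertible at every point. These conditions are exact for affine problems and sufficient for nonlinear ones. One applies to the smoothed Fischer-Burmeister function and its Kanzow-Kleinmichel variants. The other applies to the Chen-Mangasarian class as a whole, a member being chosen independently for each cone. When the linear part of the problem is a plane rotation about the axis of a single cone, the two conditions allow angles up to $\arccos(-3/5)$ and $\arccos(-7/9)$, respectively. The Cartesian $P_0$ property and uniform nonsingularity both fail beyond a right angle. For rational data and a fixed number of cones, both conditions are decidable in polynomial time.

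## 1 Introduction

Write a vector of $\Re^n$ as $x=(x_0,\bar x)\in\Re\times\Re^{n-1}$, and let $\mathcal K^n=\{x\mid \|\bar x\|\le x_0\}$ be the *second-order cone* (SOC). Given $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n$ and a continuously differentiable $F:\Re^{2n+\ell}\to\Re^{n+\ell}$, the *second-order-cone complementarity problem* (SOCCP) asks for a solution of

$$x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\quad F(x,y,\zeta)=0. \tag{1.1}$$

A smoothing method replaces the first three conditions by an equation $\phi_\mu(x,y)=0$ and takes Newton steps while driving $\mu>0$ to zero. Let $N=[N_x\ N_y\ N_\zeta]$ be the Jacobian of $F$ at the current point. The Newton direction exists and is unique when

$$J_\mu(x,y;N)=\begin{bmatrix}D_x\phi_\mu(x,y)&D_y\phi_\mu(x,y)&0\\ N_x&N_y&N_\zeta\end{bmatrix} \tag{1.2}$$

is invertible. Put

$$T(N)=\{(u,v)\mid N_xu+N_yv+N_\zeta\Delta=0\text{ for some }\Delta\in\Re^\ell\}.$$

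Fukushima, Luo and Tseng [8, Propositions 6.1 and 6.2] proved that (1.2) is invertible, for the Chen-Mangasarian (CM) functions and for the smoothed Fischer-Burmeister (FB) function, provided that $\operatorname{rank}N_\zeta=\ell$ and

$$u^Tv\ge0\qquad\forall (u,v)\in T(N). \tag{1.3}$$

The monotonicity assumption (1.3) has been relaxed in two main ways. The first is the Cartesian $P_0$ property, introduced for semidefinite problems by Chen and Qi [3] and used for the SOCCP in [10, 13, 16]. In our notation it reads

$$\text{each nonzero }(u,v)\in T(N)\text{ has a block }i\text{ with }(u^i,v^i)\ne0\text{ and }\langle u^i,v^i\rangle\ge0. \tag{1.4}$$

For a single cone this is again (1.3). The second is the uniform nonsingularity property of Chua and Yi [5] and Chua, Lin and Yi [4]. It is formulated on all symmetric cones and yields Newton directions of CM type for some problems that are nonmonotone even on one cone. Lu and Huang [12] also studied solvability of the Newton equation for the SOCCP, and showed that an ordinary $P_0$-matrix is not enough. The recent complexity analysis of Dai, Diao, Liu and Zhang [6] concerns linear conic programs, which are monotone. To our knowledge, no necessary and sufficient condition was known for the FB function or for the CM class when some $n_i\ge3$.

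In this paper we determine these conditions. We define two sets of pairs, $\mathcal B^n_{\rm CM}\subset\mathcal B^n_{\rm FB}$, by explicit inequalities (Definition 4.1). Our main result, Proposition 5.1, says that (1.2) is invertible for all $(x,y)$ if and only if $\operatorname{rank}N_\zeta=\ell$ and no nonzero $(u,v)\in T(N)$ has every block $(u^i,-v^i)$ in the relevant set. For the FB function and its variants the result is exact for each individual function. For the CM class it is exact when the functions on the different blocks range independently over the class; a particular member may tolerate more. Every hypothesis on $N$ alone that guarantees the same conclusions must therefore imply ours. Section 6 shows that the improvement over (1.4) and over uniform nonsingularity is strict, and that the FB and CM conditions differ. We do not treat symmetric cones of higher rank.

The proof has two parts. Section 3 reduces the question to whether an equation $a\circ u=b\circ v$ has a solution $(a,b)$ in a certain set. Section 4 eliminates $a$ and $b$.

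Throughout, $x\succ y$ means $x-y\in\operatorname{int}\mathcal K^n$, and superscripts index the blocks of a vector. We call a pair $(u,v)$ *proportional* if $v=du$ for some $d>0$. This includes the pair $(0,0)$.

## 2 Jordan Algebra and Pairs of Positive Vectors

We recall some standard facts [7, 8]. The Jordan product, identity and determinant associated with $\mathcal K^n$ are

$$x\circ y=(x^Ty,\ x_0\bar y+y_0\bar x),\qquad e=(1,0),\qquad \det x=x_0^2-\|\bar x\|^2 .$$

We have $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. The matrix $L_x$ of the map $y\mapsto x\circ y$ is symmetric. If $\bar x$ is a multiple of a unit vector $f$, then $L_x$ has the eigenvalues $x_0\pm f^T\bar x$ on the vectors $(1,\pm f)$, and the eigenvalue $x_0$ on their orthogonal complement. Squares lie in $\mathcal K^n$, and each $z\in\mathcal K^n$ has a unique square root in $\mathcal K^n$. On the interior of the cone the square root is smooth, with derivative $\frac12L_{z^{1/2}}^{-1}$ [8, (5.11)]. We also use [8, Proposition 3.4]:

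$$w\succ0,\quad w^2\succ x^2\quad\Longrightarrow\quad w\succ x. \tag{2.1}$$

For $n=3$ we identify $x=(x_0,x_1,x_2)$ with the matrix

$$\begin{bmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{bmatrix}. \tag{2.2}$$

Then $x\circ y$ becomes $(xy+yx)/2$, $\det x$ is the matrix determinant, and $x\succ0$ means positive definiteness.

Two sets of pairs will describe the two kinds of smoothing functions:

$$\mathcal P_{\rm CM}=\{(a,b)\mid a\succ0,\ b\succ0,\ \bar a\text{ and }\bar b\text{ are linearly dependent}\},$$
$$\mathcal P_{\rm FB}=\{(a,b)\mid a\succ0,\ b\succ0,\ a\circ b\succ0\}.$$

Both are invariant under separate positive scalings of $a$ and $b$. The condition $a\circ b\succ 0$ is familiar from the theory of the Alizadeh-Haeberly-Overton direction [17]. For the SOC it describes a convex set after normalization.

**Lemma 2.1** *If $a_0=b_0=1$, then $(a,b)\in\mathcal P_{\rm FB}$ if and only if $\|\bar a+\bar b\|+\|\bar a-\bar b\|<2$. In particular, $\mathcal P_{\rm CM}\subset\mathcal P_{\rm FB}$.*

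**Proof.** Let $k_\pm=(\bar a\pm\bar b)/2$. Then $a\circ b=(1+\|k_+\|^2-\|k_-\|^2,\,2k_+)$, so $a\circ b\succ0$ if and only if $(1-\|k_+\|)^2>\|k_-\|^2$. If $a,b\succ0$, then $\|k_+\|<1$, and this inequality reads $\|k_+\|+\|k_-\|<1$. Conversely, the last inequality implies $\|\bar a\|<1$ and $\|\bar b\|<1$. For linearly dependent $\bar a,\bar b$ we have $\|k_+\|+\|k_-\|=\max\{\|\bar a\|,\|\bar b\|\}$, which gives the inclusion. □

For a unit vector $f$, let $D(f;d_+,d,d_-)$ be the symmetric matrix with eigenvalues $d_\pm$ on $(1,\pm f)$ and $d$ on their orthogonal complement. Writing $u_\pm=u_0\pm f^T\bar u$, we have

$$v=D(f;d_+,d,d_-)u\quad\Longleftrightarrow\quad v_\pm=d_\pm u_\pm\ \text{ and }\ \bar v-d\bar u\in\Re f. \tag{2.3}$$

We call a matrix *admissible* if it is a positive multiple of $I$, or if it equals $D(f;d_+,d,d_-)$ with $d_\pm>0$ and $d$ strictly between $d_+$ and $d_-$.

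**Lemma 2.2** *The admissible matrices are exactly the matrices $L_b^{-1}L_a$ with $(a,b)\in\mathcal P_{\rm CM}$.*

**Proof.** The case $n=1$ is clear. Otherwise let $\bar a,\bar b\in\Re f$, so that $a_\pm$ and $b_\pm$ are arbitrary positive numbers. Then $L_b^{-1}L_a=D(f;d_+,d,d_-)$ with

$$d_\pm=\frac{a_\pm}{b_\pm},\qquad d=\frac{b_+d_++b_-d_-}{b_++b_-}.$$

Thus $d_\pm$ are arbitrary positive numbers and $d$ is an arbitrary average of them with positive weights. □

## 3 Null Spaces Associated with Smoothing Functions

In this section $\mathcal K=\mathcal K^n$. The class $\mathcal{CM}$ of [2, 8] is built from the convex, continuously differentiable functions $\hat g:\Re\to\Re_+$ with $0<\hat g'<1$, $\hat g(t)\to0$ as $t\to-\infty$, and $\hat g(t)-t\to0$ as $t\to\infty$. Such a function defines

$$g(z)=\tfrac12\hat g(z_0+\|\bar z\|)(1,f)+\tfrac12\hat g(z_0-\|\bar z\|)(1,-f),$$

where $f$ is a unit vector with $\bar z=\|\bar z\|f$. For $n=1$ we take $g=\hat g$. The CM smoothing function is

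$$\phi_\mu(x,y)=x-\mu g((x-y)/\mu). \tag{3.1}$$

The second kind of smoothing function is

$$\phi_\mu(x,y)=x+y-\big(x^2+y^2+2\theta\,x\circ y+2(1-\theta)\mu^2e\big)^{1/2},\qquad -1<\theta<1. \tag{3.2}$$

For $\theta=0$ this is the smoothed FB function of [8]. The other values of $\theta$ give smoothings of the Kanzow-Kleinmichel family [11], extended to the SOC in [1].

For $a,b\succ0$, let $\mathcal N(a,b)=\{(u,v)\mid a\circ u+b\circ v=0\}$. The next two propositions list all null spaces of $D\phi_\mu(x,y)$.

**Proposition 3.1** *Fix $\mu>0$. As $g\in\mathcal{CM}$ and $(x,y)$ vary, the null spaces of the derivative of* (3.1) *are exactly the spaces $\mathcal N(a,b)$ with $(a,b)\in\mathcal P_{\rm CM}$. If $n\le2$, this remains true with $g$ held fixed.*

**Proof.** Let $z=(x-y)/\mu$ and let $B$ be the Jacobian of $g$ at $z$. By [8, Proposition 5.2], $B=\hat g'(z_0)I$ if $\bar z=0$, and otherwise $B=D(\bar z/\|\bar z\|;\beta_+,\beta,\beta_-)$. Here $\beta_\pm=\hat g'(z_0\pm\|\bar z\|)$, and $\beta$ is the mean value of $\hat g'$ on $[z_0-\|\bar z\|,z_0+\|\bar z\|]$. Since $\hat g'$ is continuous and nondecreasing, these three numbers are either equal or satisfy $\beta_-<\beta<\beta_+$. The null space is given by $v=-(B^{-1}-I)u$, and $B^{-1}-I$ is admissible. By Lemma 2.2, it remains to show that every admissible matrix occurs.

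Each $\hat g'$ maps $\Re$ onto $(0,1)$. Hence any fixed $g$ produces all positive multiples of $I$, and all admissible matrices when $n\le2$. For the remaining matrices we must realize a given $f$ and given $0<\beta_-<\beta<\beta_+<1$. Define $k>0$ by $(\beta_+-\beta_-)/(k+1)=\beta-\beta_-$, and let

$$\psi(t)=\begin{cases}\beta_-\exp(t),&t\le0,\\ \beta_-+(\beta_+-\beta_-)t^k,&0\le t\le1,\\ 1-(1-\beta_+)\exp(1-t),&t\ge1.\end{cases}$$

The function $\Psi(t)=\int_{-\infty}^t\psi$ satisfies $\Psi(t)-t\to c$ as $t\to\infty$, for a finite $c$. Then $\hat g(t)=\Psi(t-c)$ defines a member of $\mathcal{CM}$, and $z=(c+\frac12,\frac12f)$ gives the required $B$. □

**Proposition 3.2** *Fix $\mu>0$ and $\theta\in(-1,1)$. As $(x,y)$ varies, the null spaces of the derivative of* (3.2) *are exactly the spaces $\mathcal N(a,b)$ with $(a,b)\in\mathcal P_{\rm FB}$.*

**Proof.** For arbitrary $x,y,w$, put

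$$a=w-x-\theta y,\qquad b=w-y-\theta x. \tag{3.3}$$

Expanding both sides verifies the following identity, a vector version of the completion of squares in [8, Lemma 3.1]:

$$a\circ b=\frac{1+\theta}{2}(x+y-w)^2+\frac{1-\theta}{2}\big(w^2-x^2-y^2-2\theta\,x\circ y\big). \tag{3.4}$$

Let $w$ be the square root in (3.2). Then $w^2-(x+\theta y)^2=(1-\theta^2)y^2+2(1-\theta)\mu^2e\succ0$. So $w\succ0$, and $a\succ0$ by (2.1). Likewise $b\succ0$, and (3.4) gives $a\circ b\succ0$. Differentiation yields

$$D\phi_\mu(x,y)(u,v)=L_w^{-1}(a\circ u+b\circ v).$$

Conversely, let $(a,b)\in\mathcal P_{\rm FB}$. Multiplying $a$ and $b$ by a common large number does not change $\mathcal N(a,b)$. We may therefore assume that

$$a\circ b=\frac{1+\theta}2s^2+(1-\theta)^2\mu^2e\qquad\text{for some }s\in\mathcal K^n.$$

Set $w=(a+b+(1+\theta)s)/(1-\theta)\succ0$, and solve (3.3) for $x$ and $y$. Adding the two equations gives $x+y-w=s$. Now (3.4) shows that $w^2=x^2+y^2+2\theta\,x\circ y+2(1-\theta)\mu^2e$. Thus $w$ is the square root in (3.2), and the null space at $(x,y)$ is $\mathcal N(a,b)$. □

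## 4 Solvability of the Equation $a\circ u=b\circ v$

For $*\in\{{\rm CM},{\rm FB}\}$, let

$$\mathcal S^n_*=\{(u,v)\in\Re^n\times\Re^n\mid a\circ u=b\circ v\text{ for some }(a,b)\in\mathcal P_*\}.$$

By Lemma 2.1, $\mathcal S^n_{\rm CM}\subset\mathcal S^n_{\rm FB}$. We will compute both sets. To a pair $(u,v)$ we attach the numbers

$$\pi=u^Tv,\qquad \delta=\det u\,\det v,\qquad \omega=\frac{\sqrt{\|\bar u\|^2\|\bar v\|^2-(\bar u^T\bar v)^2}}{\|u_0\bar v-v_0\bar u\|},\qquad \kappa=2u_0v_0\omega^2,$$

$$\chi_u=\det u+\omega^2(3u_0^2+\|\bar u\|^2),\qquad \chi_v=\det v+\omega^2(3v_0^2+\|\bar v\|^2).$$

We set $\omega=0$ if its denominator vanishes. Otherwise, when $u_0v_0\ne0$, $\omega$ is the distance from the origin to the line through $\bar u/u_0$ and $\bar v/v_0$.

**Definition 4.1** A pair $(u,v)$ belongs to $\mathcal B^n_{\rm CM}$ (respectively, $\mathcal B^n_{\rm FB}$) if it is proportional, or if $\pi>0$ and it meets the requirement in the applicable row below.

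| Case | Description | Requirement for CM | Requirement for FB |
|---|---|---|---|
| I | $\det u>0,\ \det v>0$ | none | none |
| II | $\det u<0,\ \det v<0,\ u_0v_0\ge0$ | $\pi>\sqrt\delta$ | $\pi>\sqrt\delta$ |
| III | $\det u<0,\ \det v<0,\ u_0v_0<0$ | $\pi-2u_0v_0>\sqrt\delta$ and $\min\{\chi_u,\chi_v\}<0$ | $\pi-2u_0v_0>\sqrt\delta$, and either $\pi+\kappa>0$ or $\delta+4\kappa\pi<0$ |
| IV | $\delta\le0$ | $\kappa>0$ and $\min\{\chi_u,\chi_v\}>0$ | $\delta+4\kappa\pi>0$ |

Membership in each of the four sets $\mathcal S^n_*$, $\mathcal B^n_*$ is unchanged by the following operations:

1. scaling $u$ and $v$ by separate positive numbers;
2. exchanging $u$ and $v$, or changing the signs of both;
3. applying one orthogonal transformation to $\bar u$ and $\bar v$;
4. appending zero coordinates to both vectors, or deleting such coordinates from $\bar u$ and $\bar v$.

Only the last needs comment, and only for $\mathcal S^n_*$. If $u$ and $v$ vanish in some coordinate of their barred parts, then deleting that coordinate from $a$ and $b$ preserves $a\circ u=b\circ v$. It also preserves $\mathcal P_{\rm CM}$ and, by Lemma 2.1, $\mathcal P_{\rm FB}$. Since $\bar u$ and $\bar v$ lie in a plane, we may assume $n=3$ in the proofs of this section.

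**Lemma 4.1** *Let $(u,v)\in\mathcal S^n_{\rm FB}$ be nonproportional. Then the following hold.*

(a) *$\pi>0$.*

(b) *If $\det u<0$ and $\det v<0$, then $\bar u^T\bar v+|u_0v_0|>\sqrt\delta$.*

(c) *If $\det u\ge0$ or $\det v\ge0$, then $u_0v_0>0$.*

**Proof.** After scaling $u$ and $v$, we have $a\circ u=b\circ v$ with $a_0=b_0=1$. Both $u$ and $v$ are nonzero, because $L_a$ and $L_b$ are invertible.

(a) With $k_\pm=(\bar a\pm\bar b)/2$, the equation reads $(1,k_+)\circ(v-u)=(0,k_-)\circ(u+v)$. Hence $(1-\|k_+\|)\|v-u\|\le\|k_-\|\,\|u+v\|$. This excludes $u+v=0$, and Lemma 2.1 gives $\|v-u\|<\|u+v\|$.

(b) We have $\bar v-\bar u=u_0\bar a-v_0\bar b$. Since $u\ne v$, the numbers $u_0,v_0$ are not both zero, so $\|\bar v-\bar u\|<|u_0|+|v_0|$. Squaring gives $2(\bar u^T\bar v+|u_0v_0|)>-\det u-\det v\ge2\sqrt\delta$.

(c) We may assume $u\in\mathcal K^n$. Let $b'=(1,-\bar b)$. Lemma 2.1 gives $a\circ b'\succ0$, and $b'\circ b=(\det b)e$. Therefore

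$$v_0\det b=\langle b',b\circ v\rangle=\langle b',a\circ u\rangle=\langle a\circ b',u\rangle>0.\qquad\square$$

The inequality in (b) is $\pi>\sqrt\delta$ in Case II and $\pi-2u_0v_0>\sqrt\delta$ in Case III. We next put Cases III and IV into a common form.

**Lemma 4.2** *Let $(u,v)$ be nonproportional with $\pi>0$. Suppose that it is either in Case III with $\pi-2u_0v_0>\sqrt\delta$, or in Case IV with $u_0v_0>0$. Operations 1–4 bring it to the form*

$$u=(1,X,\omega),\qquad v=\varepsilon(1,Y,\omega),\qquad 0\le\omega\le1, \tag{4.1}$$

*where, with $\rho=\sqrt{1-\omega^2}$,*

$$\text{III: }\ \varepsilon=-1,\ \ X\ge-Y>\rho>0;\qquad\quad\text{IV: }\ \varepsilon=1,\ \ |X|\le\rho\le Y,\ \ X<Y. \tag{4.2}$$

*Conversely, a pair of the form III with $\pi>0$ satisfies these hypotheses. The pair belongs to $\mathcal B^n_{\rm CM}$ if and only if*

$$\rho X>1+\omega^2\ \text{ in Case III},\qquad \rho Y<1+\omega^2\ \text{ in Case IV}, \tag{4.3}$$

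*and it belongs to $\mathcal B^n_{\rm FB}$ if and only if*

$$\varepsilon\big[(X-\rho)(Y-\rho)+4\omega^2\big]>0. \tag{4.4}$$

**Proof.** Scale and change signs so that $u_0=1$ and $v_0=\varepsilon=\pm1$. The points $\bar u$ and $\varepsilon\bar v$ are distinct, since otherwise the pair would be proportional or have $\pi<0$. Taking the first axis parallel to the line through them gives the vectors in (4.1), with $X\ne Y$ and $\omega\ge0$.

In Case IV, arrange that $\det u\ge0\ge\det v$ and $Y\ge0$. This gives $\omega\le1$ and (4.2). In Case III, we have $\pi-2u_0v_0=1-\omega^2-XY$ and

$$(1-\omega^2-XY)^2-\delta=(1-\omega^2)(X-Y)^2.$$

Thus $\pi-2u_0v_0>\sqrt\delta$ if and only if $\omega<1$ and $XY<\rho^2$. Negativity of the determinants means $|X|,|Y|>\rho$, so $XY<\rho^2$ is equivalent to $XY<0$. We can then arrange $X\ge|Y|$. This proves (4.2) and the converse.

In these coordinates,

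$$\kappa=2\varepsilon\omega^2,\qquad\chi_u=(1+\omega^2)^2-\rho^2X^2,\qquad\chi_v=(1+\omega^2)^2-\rho^2Y^2.$$

This gives (4.3). Note that in Case IV the inequalities $\rho^2\le\rho Y<1+\omega^2$ force $\omega>0$, and hence $\kappa>0$.

Finally, let

$$P=\varepsilon(X+\rho)(Y+\rho),\qquad Q=\varepsilon(X-\rho)(Y-\rho). \tag{4.5}$$

Then $PQ=\delta$ and $P+Q=2(\pi-\kappa)$. So the numbers $P+2\kappa$ and $Q+2\kappa$ have sum $2(\pi+\kappa)$ and product $\delta+4\kappa\pi$. In Case III, $0<P\le Q$, and the larger of two numbers is positive exactly when their sum is positive or their product is negative. In Case IV, $P\ge0\ge Q$ and $\kappa\ge0$, so the product is positive exactly when $Q+2\kappa>0$. In both cases the FB requirement is $Q+2\kappa>0$, which is (4.4). □

The next three lemmas carry out the elimination of $a$ and $b$.

**Lemma 4.3** *A pair satisfying* (4.1) *and* (4.2) *belongs to $\mathcal S^3_{\rm CM}$ if and only if* (4.3) *holds.*

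**Proof.** By Lemma 2.2, membership means that $v=D(f;d_+,d,d_-)u$ with $d_\pm>0$ and $(d_+-d)(d_--d)<0$. Put $r=v-du$. Its last coordinate is $\omega r_0$. Whenever (2.3) holds, we have $\bar r\in\Re f$ and

$$\det r=r_+r_-=(d_+-d)(d_--d)\,u_+u_-. \tag{4.6}$$

*Necessity in Case IV.* Here $u_\pm\ge0$. If one of these vanished, then $\bar u=\pm f$, and (2.3) would give $v=u$. So $u_\pm>0$ and $v_\pm>0$, whence $|f^T\bar v|<1$. By (4.6), $\|\bar r\|>|r_0|$. Thus $f=(f_1,f_2)=\pm\bar r/\|\bar r\|$ satisfies $|f_2|\le\omega$ and $|f_1|\ge\rho$. It follows that $1>|f_1Y+f_2\omega|\ge\rho Y-\omega^2$.

*Necessity in Case III.* The numbers $u_\pm$ have sum $2$. The numbers $v_\pm$ have the same signs as $u_\pm$ and have sum $-2$. Replacing $f$ by $-f$ if needed, we get $u_+,v_+>0>u_-,v_-$. Hence

$$f_1X+f_2\omega>1,\qquad f_1|Y|-f_2\omega>1. \tag{4.7}$$

By (4.6), $\|\bar r\|<|r_0|$. If $\bar r=0$, then $\omega=0$ and (4.3) follows from $X>\rho=1$. Otherwise $|f_2|\ge\omega$ and $|f_1|\le\rho$, so one of the left-hand sides in (4.7) is at most $\rho X-\omega^2$. This proves (4.3).

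*Sufficiency.* For $d>0$ with $d\ne\varepsilon$, write

$$r=(\varepsilon-d)(1,Z,\omega),\qquad Z=\frac{\varepsilon Y-dX}{\varepsilon-d}.$$

In Case IV, $Z$ covers $(-\infty,X)$ as $d$ covers $(1,\infty)$, and we choose $Z$ slightly below $-\rho$. In Case III, $Z$ covers $(Y,X)$ as $d$ covers $(0,\infty)$, and we choose $Z$ slightly above $-\rho$. Let $\nu=\sqrt{Z^2+\omega^2}$ and $f=(Z,\omega)/\nu$. Then $\bar r\in\Re f$, the vector $f$ is close to $(-\rho,\omega)$, and $\det r=(\varepsilon-d)^2(1-\nu^2)$.

In Case IV we have $\nu>1$ and $\omega>0$. Therefore $\bar u\ne\pm f$, and $\|\bar u\|\le1$ gives $|f^T\bar u|<1$. Also $f^T\bar v\le\omega^2/\nu<1$, and $f^T\bar v$ is close to $\omega^2-\rho Y>-1$. Thus $u_\pm,v_\pm>0$ and $\det r<0$.

In Case III we have $\nu<1$. Here $f^T\bar u$ is close to $\omega^2-\rho X<-1$, and $f^T\bar v$ is close to $\rho Y-\omega^2<-1$. Thus $u_+,v_+<0<u_-,v_-$ and $\det r>0$.

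In both cases $d_\pm=v_\pm/u_\pm$ are positive and (2.3) holds. By (4.6), $d$ lies strictly between $d_+$ and $d_-$. □

**Lemma 4.4** *If a pair satisfying* (4.1) *and* (4.2) *belongs to $\mathcal S^3_{\rm FB}$, then* (4.4) *holds.*

**Proof.** Let $a\circ u=b\circ v$ with $(a,b)\in\mathcal P_{\rm FB}$. We use the identification (2.2) and test the positive definite matrix $a\circ b$ on a suitable vector. Put $E=a-\varepsilon b$ and $H=Xa-\varepsilon Yb$. The equation becomes $E\circ(1,0,\omega)+H\circ(0,1,0)=0$, that is,

$$E_2=-\omega E_0,\qquad H_0=-E_1,\qquad H_1=-\rho^2E_0.$$

Let $\tau=H_2-\omega E_1$. For $\sigma=\pm\rho$, let $s_\sigma=E_1+\sigma E_0$ and

$$A_\sigma=H-\sigma E=(X-\sigma)a-\varepsilon(Y-\sigma)b=(-s_\sigma,\ -\sigma s_\sigma,\ \tau+\omega s_\sigma).$$

Then

$$\det A_\sigma=-\tau(\tau+2\omega s_\sigma),\qquad\det E=-s_\rho s_{-\rho}. \tag{4.8}$$

Let $\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. For any $A$ of the form (2.2),

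$$\det(A-\lambda\Omega E)=\det A+2\lambda(A_2E_1-A_1E_2)+\lambda^2\det E.$$

For $A=A_\sigma$ the coefficient of $\lambda$ is $\tau(s_\sigma+s_{-\sigma})+2\omega s_\sigma s_{-\sigma}$. Hence the polynomial factors:

$$\det(A_\sigma-\lambda\Omega E)=(s_\sigma\lambda-\tau-2\omega s_\sigma)(\tau-s_{-\sigma}\lambda).$$

Suppose $s_\sigma\ne0$, and let $\lambda=2\omega+\tau/s_\sigma$. There is then a nonzero $\xi\in\Re^2$ with $A_\sigma\xi=\lambda\Omega E\xi$. Now

$$(Y-X)a=(Y-\sigma)E-A_\sigma,\qquad \varepsilon(Y-X)b=(X-\sigma)E-A_\sigma,$$

and the vectors $E\xi$ and $\Omega E\xi$ are orthogonal and of equal length. Therefore

$$0<(Y-X)^2\,\xi^T(a\circ b)\xi=(Y-X)^2\langle a\xi,b\xi\rangle=\varepsilon\big[(X-\sigma)(Y-\sigma)+\lambda^2\big]\,\|E\xi\|^2. \tag{4.9}$$

In Case IV, take $\sigma=\rho$. By (4.2), $A_\rho=(X-\rho)a-(Y-\rho)b$ is negative definite. So $s_\rho\ne0$, and (4.8) gives $-2\omega<\tau/s_\rho<0$. Thus $0<\lambda<2\omega$, and (4.9) implies (4.4).

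In Case III, $E=a+b$ is positive definite, so $s_\rho s_{-\rho}<0$ by (4.8). Choose $\sigma$ with $\tau/s_\sigma\ge0$. Then $\lambda\ge2\omega$, and (4.9) shows that one of the numbers $P,Q$ in (4.5) exceeds $4\omega^2$. Since $P\le Q$, this proves (4.4). □

**Lemma 4.5** *If a pair satisfies* (4.1), (4.2) *and* (4.4), *then it belongs to $\mathcal S^3_{\rm FB}$.*

**Proof.** If $X=-\rho$, we are in Case IV and (4.4) reduces to $\rho Y<1+\omega^2$, so Lemma 4.3 applies. Otherwise $\rho>0$ and $d=\varepsilon(Y+\rho)/(X+\rho)>0$. In the orthonormal basis $(\rho,-\omega)$, $(\omega,\rho)$ of $\Re^2$, the matrices (2.2) of $u$ and $v$ are

$$u=\begin{bmatrix}\rho(X+\rho)&\omega(X+\rho)\\ \omega(X+\rho)&1+\omega^2-\rho X\end{bmatrix},\qquad v=\varepsilon\begin{bmatrix}\rho(Y+\rho)&\omega(Y+\rho)\\ \omega(Y+\rho)&1+\omega^2-\rho Y\end{bmatrix}.$$

Hence

$$du=\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix},\qquad v=\begin{bmatrix}\alpha&\beta\\\beta&\gamma'\end{bmatrix},$$

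where $\alpha\ne0$, and $\gamma\ne\gamma'$ because the pair is not proportional. Multiplying out gives

$$\beta^2+\gamma\gamma'=d\,\varepsilon\big[(X-\rho)(Y-\rho)+4\omega^2\big]>0. \tag{4.10}$$

We claim that there are $p,q>0$ and $\eta\in\Re$ with

$$\eta\beta=q\gamma'-p\gamma,\qquad\eta^2<4pq. \tag{4.11}$$

If $\gamma\gamma'>0$, take $p=|\gamma'|$, $q=|\gamma|$ and $\eta=0$. In the other cases $\beta\ne0$ by (4.10), so the equation determines $\eta$. If $\gamma\gamma'<0$, the same $p,q$ give $\eta^2=4(\gamma\gamma')^2/\beta^2<4|\gamma\gamma'|=4pq$. If $\gamma'=0$, take $q=1$ and $p$ small. If $\gamma=0$, take $p=1$ and $q$ small.

Define $k$ and $h$ by

$$k\alpha+\eta\beta=0,\qquad h(\gamma'-\gamma)=(k+p-q)\beta+\eta(\alpha+\gamma),$$

and, for $t>0$, let

$$a=\begin{bmatrix}t+k&h+\eta\\h+\eta&p\end{bmatrix},\qquad b=\begin{bmatrix}t&h\\h&q\end{bmatrix}.$$

The $(1,1)$, $(1,2)$ and $(2,2)$ entries of the equation $a\circ(du)=b\circ v$ are, respectively, the definition of $k$, the definition of $h$, and the equation in (4.11). So this equation holds for every $t$. For large $t$, both $a$ and $b$ are positive definite, and

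$$a\circ b=\begin{bmatrix}t^2+O(t)&t(h+\eta/2)+O(1)\\ t(h+\eta/2)+O(1)&h(h+\eta)+pq\end{bmatrix}$$

has determinant $t^2(pq-\eta^2/4)+O(t)>0$. Thus $(da,b)\in\mathcal P_{\rm FB}$. □

**Proposition 4.1** *For every $n\ge1$, we have $\mathcal S^n_{\rm CM}=\mathcal B^n_{\rm CM}$ and $\mathcal S^n_{\rm FB}=\mathcal B^n_{\rm FB}$.*

**Proof.** Proportional pairs belong to all four sets. By Lemma 4.1(a), other pairs with $\pi\le0$ belong to none. Let $(u,v)$ be nonproportional with $\pi>0$.

In Cases I and II, Lemma 4.1(b) shows that membership in $\mathcal S^n_{\rm FB}$ implies the requirement in the table. Conversely, assume this requirement, and scale so that $\det u=\det v$. Then

$$(u_0+v_0)^2-\|\bar v-\bar u\|^2=2(\pi+\det u)>0,$$

so $k=(\bar v-\bar u)/(u_0+v_0)$ has norm less than $1$. Using $\det u=\det v$, one checks that $(1,k)\circ u=(1,-k)\circ v$. Hence $(u,v)\in\mathcal S^n_{\rm CM}$, and the four sets agree in these cases.

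In Cases III and IV, membership in any of the four sets implies the hypotheses of Lemma 4.2. This follows from Lemma 4.1 for $\mathcal S^n_*$ and from the table for $\mathcal B^n_*$. Lemmas 4.2–4.5 now complete the proof. □

The construction used in Cases I and II is essentially the Nesterov-Todd scaling [14] for the SOC, applied also to vectors outside the cone.

## 5 Existence of the Newton Direction for SOCCP

We return to a product of $m$ cones and let $\phi_\mu$ act block by block. For a matrix $N=[N_x\ N_y\ N_\zeta]\in\Re^{(n+\ell)\times(2n+\ell)}$ and $*\in\{{\rm CM},{\rm FB}\}$, consider the condition

$$(\mathrm C_*)\qquad (u,v)\in T(N)\ \text{ and }\ (u^i,-v^i)\in\mathcal B^{n_i}_*\ \text{ for }i=1,\dots,m\quad\Longrightarrow\quad u=v=0.$$

The following is our main result.

**Proposition 5.1** *Fix $N$ and $\mu>0$.*

(a) *Fix $\theta\in(-1,1)$ and use* (3.2) *on every block. Then $J_\mu(x,y;N)$ is invertible for all $x,y\in\Re^n$ if and only if $\operatorname{rank}N_\zeta=\ell$ and $(\mathrm C_{\rm FB})$ holds.*

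(b) *Use* (3.1) *with $g^i\in\mathcal{CM}$ on the $i$th block. Then $J_\mu(x,y;N)$ is invertible for all $x,y\in\Re^n$ and all $g^1,\dots,g^m\in\mathcal{CM}$ if and only if $\operatorname{rank}N_\zeta=\ell$ and $(\mathrm C_{\rm CM})$ holds.*

(c) *If at most one $n_i$ exceeds $2$, then* (b) *remains true when all blocks are required to use the same function $\hat g$.*

**Proof.** The matrix (1.2) has a nonzero null vector of the form $(0,0,\Delta)$ if and only if $\operatorname{rank}N_\zeta<\ell$. It has a null vector $(u,v,\Delta)$ with $(u,v)\ne0$ if and only if some nonzero $(u,v)\in T(N)$ has each block $(u^i,v^i)$ in the null space of the derivative of the $i$th smoothing function.

The points $(x^i,y^i)$, and in (b) the functions $g^i$, can be chosen independently for different $i$. By Propositions 3.1 and 3.2, the union of the possible null spaces for block $i$ is

$$\{(u^i,v^i)\mid(u^i,-v^i)\in\mathcal S^{n_i}_*\}.$$

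Proposition 4.1 identifies $\mathcal S^{n_i}_*$ with $\mathcal B^{n_i}_*$, which proves (a) and (b). For (c), choose $\hat g$ to suit the block of dimension greater than $2$, if there is one. By the last assertion of Proposition 3.1, the same $\hat g$ serves for the other blocks. □

For affine $F$ the matrix $N$ is constant, so Proposition 5.1 characterizes the problems whose Newton matrices are all invertible. For nonlinear $F$ it gives the following extension of [8, Propositions 6.1 and 6.2].

**Corollary 5.1** *Let $N$ be the Jacobian of $F$ at $(x,y,\zeta)$, with $\operatorname{rank}N_\zeta=\ell$. Under $(\mathrm C_{\rm FB})$, the Newton direction at this point exists and is unique for every $\mu>0$ and every function* (3.2). *Under $(\mathrm C_{\rm CM})$, the same holds for every choice of functions* (3.1). *Moreover,*

$$(1.3)\ \Longrightarrow\ (1.4)\ \Longrightarrow\ (\mathrm C_{\rm FB})\ \Longrightarrow\ (\mathrm C_{\rm CM}).$$

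**Proof.** The first two assertions follow from Proposition 5.1, and the first implication is clear. The second holds because every nonzero pair in $\mathcal B^{n_i}_{\rm FB}$ has a positive inner product. The third holds because $\mathcal B^{n_i}_{\rm CM}\subset\mathcal B^{n_i}_{\rm FB}$. □

For $n_i=1$, both sets consist of $(0,0)$ and the pairs with positive product. So for the nonnegative orthant we recover the classical $P_0$ condition. Recognizing $P_0$-matrices is co-NP-complete [18], but the situation is different when the number of cones is bounded.

**Proposition 5.2** *For fixed $m$ and rational $N$, the conditions $(\mathrm C_{\rm CM})$ and $(\mathrm C_{\rm FB})$ can be decided in polynomial time.*

**Proof.** We use the following consequence of the theorem of Grigoriev and Pasechnik [9]. Let $\Phi:\Re^r\to\Re^k$ have integer polynomial components of degree at most $2$, and let $p$ be an integer polynomial in $k$ variables. For fixed $k$ and $\deg p$, one can decide in polynomial time whether $p(\Phi(\xi))=0$ has a real solution.

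Parametrize $T(N)$ linearly by $\xi$, using an integer basis. The $5m$ quantities $u^i_0$, $v^i_0$, $\|\bar u^i\|^2$, $\|\bar v^i\|^2$, $\langle\bar u^i,\bar v^i\rangle$ have degree at most $2$ in $\xi$. Proportionality of a nonzero pair means a positive inner product and equality in the Cauchy-Schwarz inequality. After clearing denominators and removing square roots in Definition 4.1, failure of $(\mathrm C_*)$ is therefore described by a finite union of systems of polynomial equations and strict inequalities in these $5m$ quantities. The systems depend only on $m$.

Replace each inequality $p_j>0$ by $p_jt_j^2=1$, where the new variable $t_j$ is also made a component of $\Phi$. Summing the squares of the equations brings each system to the form above. □

## 6 Applications to Nonmonotone Problems

In this section $\ell=0$ and

$$F(x,y)=Mx+q-y, \tag{6.1}$$

so that $T(N)=\{(u,Mu)\}$. If $M$ is symmetric, nothing is gained over monotonicity, since an eigenvector $u$ with a negative eigenvalue makes $(u,-Mu)$ proportional. For nonsymmetric $M$ the gain can be large.

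For a single cone, the uniform nonsingularity property of [4, 5] requires in particular that $M+D(f;d_+,d,d_-)$ be invertible for all unit $f$ and all $d_+,d,d_-\ge0$. The next result compares the conditions on the rotations and reflections that fix the axis of the cone.

**Proposition 6.1** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, let $M=\operatorname{diag}(1,R)$ with $R$ orthogonal, and let $c=\max_{\|\xi\|=1}(-\xi^TR\xi)$. Then the following hold.*

(a) *Conditions* (1.3) *and* (1.4) *hold if and only if $c\le0$. If $c>0$, uniform nonsingularity fails for $M$, and also for $M+\epsilon I$ with $\epsilon>0$ small.*

(b) *$(\mathrm C_{\rm FB})$ holds if and only if $c\le3/5$.*

(c) *$(\mathrm C_{\rm CM})$ holds if and only if $c\le7/9$.*

**Proof.** Let $v=-Mu$ with $u\ne0$. If $c=1$, then $R\xi=-\xi$ for some unit $\xi$, and $u=(0,\xi)$ satisfies $(M+I)u=0$. All the conditions then fail. So let $c<1$. In this case no pair $(u,v)$ is proportional.

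(a) The first assertion is immediate. If $c>0$, take $u=(0,\xi)$ with $\xi$ a maximizer, so that $\bar u^T\bar v=c>0$. For small $d>0$, the unit vector $f$ along $\bar v-d\bar u$ satisfies $f^T\bar u>0$ and $f^T\bar v>0$. With $d_+=d_-=f^T\bar v/f^T\bar u$, (2.3) gives $(M+D(f;d_+,d,d_-))u=0$. Since $d$ and $d_\pm$ are positive, we can subtract a small $\epsilon$ from each of them.

(b), (c) Only pairs with $\pi>0$ matter. For these, $c'=-\bar u^TR\bar u/\|\bar u\|^2$ lies in $(0,c]$ and $\det u=\det v<0$. If $u_0=0$, the pair is in Case II and $\pi=c'\|\bar u\|^2<\sqrt\delta$, so it belongs to neither set.

Otherwise the pair is in Case III, and we normalize $u_0=1$. Since $\|R\bar u\|=\|\bar u\|$, suitable coordinates give $u=(1,X,\omega)$ and $v=-(1,-X,\omega)$, where

$$X>0,\qquad X^2=t\omega^2,\qquad t=\frac{1+c'}{1-c'}.$$

Rescaling $\bar u$ lets $\omega$ take any positive value while $t$ stays fixed. By Lemma 4.2, the pair belongs to $\mathcal B^n_{\rm FB}$ if and only if

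$$\omega<1\quad\text{and}\quad t\omega^2>1+3\omega^2,$$

and to $\mathcal B^n_{\rm CM}$ if and only if

$$\omega<1\quad\text{and}\quad t\omega^2(1-\omega^2)>(1+\omega^2)^2.$$

Each of these systems implies the side conditions $X>\rho$ and $\pi=X^2-1-\omega^2>0$. The first is solvable exactly when $t>4$, that is, $c'>3/5$. Because $(1+\omega^2)^2-8\omega^2(1-\omega^2)=(1-3\omega^2)^2$, the second is solvable exactly when $t>8$, that is, $c'>7/9$. □

For a plane rotation through the angle $\alpha\in[0^\circ,180^\circ]$, we have $c=-\cos\alpha$. The earlier conditions in (a) fail beyond $90^\circ$. The FB Newton matrices are all invertible exactly up to $\arccos(-3/5)\approx126.9^\circ$, and the CM Newton matrices exactly up to $\arccos(-7/9)\approx141.1^\circ$. In particular, the last two implications in Corollary 5.1 cannot be reversed.

The same example shows that Proposition 5.1(b) is a statement about the class and not about each member. For the Chen-Harker-Kanzow-Smale choice $\hat g(t)=(\sqrt{t^2+4}+t)/2$, the function $2\phi_\mu$ is (3.2) with $\theta=-1$, and (3.4) gives $a\circ b=4\mu^2e$. A singular Newton matrix thus yields $u\ne0$ and $v=-Mu$ with $(1,k)\circ(du)=(1,-k)\circ v$, where $d>0$ and $\|k\|<1$. This equation implies

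$$\det v=d^2\det u,\qquad \bar v-d\bar u=(v_0+du_0)k.$$

Since $\pi>0$, we have $\det u=\det v<0$. So $d=1$ and $\bar v=\bar u\ne0$, which forces $c=1$. This member therefore works for every $c<1$.

Finally, the usual global argument for smoothing paths goes through under the new conditions.

**Proposition 6.2** *Let $F$ be given by* (6.1), *and suppose that for $q=0$ the problem* (1.1) *has only the zero solution. Assume either that $(\mathrm C_{\rm CM})$ holds and $\phi_\mu$ is given by* (3.1), *or that $(\mathrm C_{\rm FB})$ holds and $\phi_\mu$ is given by* (3.2) *with $\theta=0$. Then, for every $q$ and $\mu>0$, the map $G_\mu=(\phi_\mu,F)$ is a diffeomorphism of $\Re^{2n}$. Its unique zero remains bounded as $\mu\to0$, and every accumulation point of these zeros solves* (1.1).

**Proof.** By [8, Propositions 4.1, 4.2 and 5.1], the limit $\phi_0$ is continuous, positively homogeneous, and zero exactly on the complementary pairs. Moreover, $\|\phi_\mu-\phi_0\|\le C\mu$ for a constant $C$. The hypothesis for $q=0$ and compactness of the unit sphere give $\gamma>0$ with

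$$\|G_\mu(x,y)\|\ge\gamma\|(x,y)\|-\|q\|-C\mu.$$

Thus $G_\mu$ is norm-coercive, and its Jacobian is everywhere invertible by Proposition 5.1. A continuously differentiable self-map of a Euclidean space with these two properties is a diffeomorphism [15, Section 5.3]. The displayed inequality bounds the zeros. At any accumulation point as $\mu\to0$ we have $\phi_0=0$ and $F=0$. □

The matrices of Proposition 6.1 with $c<1$ satisfy $x^TMx>0$ for all nonzero $x\in\mathcal K^n$. Hence Proposition 6.2 applies to them throughout the ranges in parts (b) and (c).
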